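# Approximating the Optimal Cost of a Scalar G-SDE with One Delay Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the optimal cost of a stochastic differential delay equation driven by G-Brownian motion (G-SDDE) can be computed efficiently. We consider scalar, uniformly elliptic equations with one delay, bounded Lipschitz coefficients and an additive control with quadratic cost, over two delay periods. For every rational variance interval $[\lambda,\Lambda]$ with $0<\lambda<\Lambda$ and every $k$, we construct one smooth running cost with $k$ bounded derivatives for which the following task is PSPACE-hard: given the initial history and $M$ in unary, find the optimal cost within $1/M$. For polynomial-time computable coefficients the task is PSPACE-complete. With such data it takes polynomial time if the delay is removed. It takes randomized polynomial time if $\lambda=\Lambda$ and either there is no control or the diffusion coefficient is constant. As an application, we prove without any complexity assumption that, when $\lambda<\Lambda$, a regression basis with mean square accuracy $\varepsilon$ on the unit ball of $C^k$ costs needs $\exp(\varepsilon^{-a})$ functions, for some $a>0$.

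## 1. Introduction

The state of a stochastic delay equation is a whole segment of its trajectory. Control problems for such equations can be approximated by controlled Markov chains (Fischer and Reiss [12]), but the number of states is exponential in the number of time steps per delay period. This is one motivation for neural network methods such as those of Balkin et al. [3]. For an ordinary expectation the difficulty disappears, because Monte Carlo simulation is insensitive to dimension.

Peng [21] developed G-expectation to describe volatility uncertainty, as in the pricing model of Avellaneda et al. [1]. Without delay, a scalar G-expectation can be computed by finite differences with a polynomial error bound (Krylov [16]). Dolinsky [10] obtained polynomial rates for path-dependent payoffs, through discrete problems whose direct solution takes exponential time. Kebiri and Elgroud [15] studied relaxed control of G-SDDEs, and estimated the optimal cost of a delayed Ramsey model by least-squares Monte Carlo. Their computation raises the question of whether any method can handle delay and volatility uncertainty together at polynomial cost.

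Hardness is known for other kinds of problems. Papadimitriou [19] and Condon et al. [7] treated discrete games against nature. Walsh et al. [25] treated Markov decision processes with delayed feedback, and Braverman and Pasricha [6] treated deeply nested compound options. Papadimitriou and Tsitsiklis [20] transferred NP-hardness to a continuous problem of decentralized control. Kawamura [14] proved PSPACE-completeness for Lipschitz differential equations at exponentially small accuracy. We know of no earlier result of this type for a scalar, fully observed, uniformly elliptic equation at polynomially small accuracy.

We study the nonlinear Ramsey-type system
$$
dX_t=\big(b(X_t,X_{t-1})-c\,u_t\big)dt+\sigma(X_t,X_{t-1})\,dB_t,\qquad X=\eta\ \text{ on }[-1,0],\tag{1.1}
$$
where $B$ is a G-Brownian motion with variance in $[\lambda,\Lambda]$. The optimal cost is
$$
V_f(\eta)=\inf_u\widehat E\Big[\int_0^2\Big(f(t,X_t,X_{t-1})+\tfrac12u_t^2\Big)dt\Big].\tag{1.2}
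$$
Let $b,\sigma$ be bounded and Lipschitz, let $\sigma$ be bounded away from zero, and let $0<\lambda<\Lambda$ be rational. We prove the following.

- There is one smooth cost $f$, with any prescribed number of bounded derivatives, such that $V_f$ is PSPACE-hard to approximate (Theorem 14).
- The same $V_f$ has no polynomial-size circuit approximations, even in mean over Brownian histories, unless PSPACE $\subset$ P/poly (Theorem 18).
- Unconditionally, a regression basis chosen independently of the cost needs $\exp(\varepsilon^{-a})$ functions for accuracy $\varepsilon$ (Theorem 17).

These results hold however narrow the interval $[\lambda,\Lambda]$ is, and they include the uncontrolled equation $dX=dB$. For that equation, removing either the delay or the uncertainty makes the problem tractable (Proposition 12).

For the proof, regard the volatility as chosen by a player, nature. Just after time $0$, nature can write a bit on the path by slowing it down at either the crests or the troughs of a fast wave. Other bits, given by the position of the path, stay partly random whatever nature does. Together these bits form the transcript of an interactive proof, which the cost reads back one delay later. The cost is linear in the bits. However, the G-expectation turns a sum of three fast waves into its amplitude, and this amplitude tests a Boolean clause.

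The interactive proof is that of Shamir [23] and Shen [24]. The biased coins are those of Santha and Vazirani [22], and Dodis et al. [9] showed that interactive proofs tolerate imperfect coins. Testing one random clause of a transcript follows [7]. What is new is the realization of these objects by a scalar diffusion with one delay.

Section 2 gives the framework and the computational problem. Section 3 shows how a G-Brownian path records and checks a game. Section 4 proves the upper bounds and the main theorem. Section 5 applies the construction to numerical methods.

## 2. Preliminaries and formulation of the problem

Fix rational numbers $0<\lambda\le\Lambda$ and put $G(a)=\frac12(\Lambda a^+-\lambda a^-)$. Let $B$ be the canonical process on the space of continuous real paths starting at $0$, with its natural filtration $(\mathcal F_t)$. Let $\mathcal P$ be the set of martingale laws under which $d\langle B\rangle_t=a_t\,dt$ with $a_t\in[\lambda,\Lambda]$. Then $\widehat E=\sup_{P\in\mathcal P}E^P$ extends the G-expectation [8, 18].

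The set $\mathcal P$ is invariant under Brownian scaling. It also has the following properties [18].

- **Conditioning.** For $P\in\mathcal P$, the conditional law of $B_{t+\cdot}-B_t$ given $\mathcal F_t$ belongs to $\mathcal P$ almost surely.
- **Pasting.** Following $P\in\mathcal P$ up to time $t$, and then an $\mathcal F_t$-measurable kernel with values in $\mathcal P$, gives an element of $\mathcal P$.

In particular, $S_t\varphi(x)=\widehat E[\varphi(x+B_t)]$ is a semigroup on bounded Lipschitz functions. Krylov's rate in Peng's central limit theorem, applied to three-point distributions, gives a way to compute it.

**Lemma 1** ([16]). *Fix a positive integer $R$ with $R^2\ge\Lambda$. For an integer $Q\ge1$ let*
$$T_Q\varphi(x)=\varphi(x)+R^{-2}G\big(\varphi(x+R/Q)+\varphi(x-R/Q)-2\varphi(x)\big).$$
*Then $|T_Q^{Q^2}\varphi(0)-\widehat E\varphi(B_1)|\le C\operatorname{Lip}(\varphi)\,Q^{-1/3}$.*

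The operator $T_Q$ is a maximum of two averages, so it does not increase distances in the supremum norm.

We make the following assumptions, with a fixed $K\ge1$.

**(A₁)** The functions $b,\sigma:\mathbb R^2\to\mathbb R$ are $K$-Lipschitz, $|b|\le K$ and $1/K\le\sigma\le K$. The constant $c$ is rational and $|c|\le K$.

**(A₂)** The function $f:[0,2]\times\mathbb R^2\to[-1,1]$ is $1$-Lipschitz in each variable.

A control is a real progressively measurable process with $\widehat E\int_0^2u_t^2dt<\infty$. For continuous $\eta$, equation (1.1) has a unique strong solution $X^u$ under each $P\in\mathcal P$. This defines (1.2), and $V_f$ is Lipschitz in $\eta$ by Gronwall's lemma. We write
$$\xi_f(X)=\int_0^2f(t,X_t,X_{t-1})\,dt.$$
Fix an integer $k\ge1$. The $C^k$ norm is the largest supremum norm of a partial derivative of order at most $k$. Constants $C$ depend only on $\lambda,\Lambda,K,k$.

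**Definition 2.** A function is *efficiently computable* if its value at any rational point with coordinates in $[-M,M]$ can be found within $1/M$ in time polynomial in $M$ and the bit length of the point.

An instance of $\mathrm{VAL}(f)$ consists of an integer $M$ in unary and rational values $\eta(-j/M)\in[-M,M]$, $0\le j\le M$, interpolated linearly. A solution is a rational number within $1/M$ of $V_f(\eta)$.

The problem is *PSPACE-hard* if every language in PSPACE can be decided in polynomial time with one call to any solver. It is *PSPACE-complete* if it can also be solved in polynomial space.

**Remark 3.** Relaxed controls give the same value, since replacing a measure by its mean preserves $X$ and does not increase the cost. Our lower bounds also hold for every smaller class of controls containing $u=0$, since the proofs use no other property of the class.

## 3. Games played on a G-Brownian path

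In this section $\lambda<\Lambda$, and $Y_t=y+\varsigma B_t$ with $y\in\mathbb R$ and $\varsigma\in[1/K,K]$. All estimates are uniform in $y$ and $\varsigma$. We write $\operatorname{cs}(x)=\cos2\pi x$.

The first lemma says that nature cannot avoid a small arc. Its proof uses a barrier of Krylov–Safonov type [17].

**Lemma 4.** *There are $c_0\in(0,1)$ and an integer $\alpha\ge1$ such that $P(Y_t\in J\bmod 1)\ge c_0\ell^\alpha$ for all $P\in\mathcal P$, all $t\in[\frac12,1]$ and all arcs $J$ of length $\ell\in(0,1]$.*

**Proof.** We may assume that $J$ is centred at $0$ and $|y|\le\frac12$. Put
$$\rho=\ell^2/4+2(t-s),\qquad v=(1-x^2/\rho)^+,\qquad \varphi(s,x)=\rho^{-r}v^3 .$$
For $a\in[\lambda/K^2,\Lambda K^2]$,
$$
\begin{aligned}
\varphi_s+\tfrac a2\varphi_{xx}&=\rho^{-r-1}v\big[2rv^2-6v(1-v)+12a(1-v)-3av\big]\\
&\ge\rho^{-r-1}v\big[2rv^2-(6+15a)v+12a\big].
\end{aligned}
$$
This is nonnegative for a large fixed integer $r$, so $\varphi(s,Y_s)$ is a submartingale. At $s=0$ we have $1\le\rho\le3$. Hence
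$$(\ell^2/4)^{-r}P(|Y_t|<\ell/2)\ge\varphi(0,y)\ge3^{-r}(3/4)^3.\qquad∎$$

The next two constants are the invariant and ergodic expectations of $\operatorname{cs}$ on the circle; see [11, 13] for these notions. Both would vanish if $\lambda=\Lambda$.

**Lemma 5.**

*(i) There is $\kappa\in(0,1]$ such that $|S_t\operatorname{cs}(x)-\kappa|\le1/(2\lambda t)$ for all $x$ and all $t>0$.*

*(ii) There are $\nu\in(0,1)$ and a $1$-periodic $C^2$ function $p$ such that $G(p'')+\operatorname{cs}=\nu$.*

*Both constants can be computed within $1/M$ in time polynomial in $M$.*

**Proof.** (i) Fix $x,x'$ and $P\in\mathcal P$. Let $\tau$ be the first time at which $x+B\equiv x'-B \pmod 1$. Up to this time $|B|\le\frac12$, so $E^P\tau\le1/(4\lambda)$. Let $B'=-B$ before $\tau$ and $B'=B-2B_\tau$ afterwards. The law of $B'$ belongs to $\mathcal P$, and $x'+B'\equiv x+B$ after $\tau$. Thus the oscillation of $S_t\operatorname{cs}$ is at most $1/(2\lambda t)$. The ranges of these functions decrease with $t$, so they shrink to a point $\kappa$.

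The mean of $S_t\operatorname{cs}$ over a period is nondecreasing in $t$, because $S$ dominates a heat semigroup. Constant volatilities give
$$S_1\operatorname{cs}\ge\max\big(e^{-2\pi^2\lambda}\operatorname{cs},\ e^{-2\pi^2\Lambda}\operatorname{cs}\big).$$
Therefore $\kappa\ge(e^{-2\pi^2\lambda}-e^{-2\pi^2\Lambda})/\pi>0$.

(ii) The continuous function $\nu\mapsto\int_0^1G^{-1}(\nu-\operatorname{cs}(x))\,dx$ has slope at least $2/\Lambda$. It equals $\frac2\pi(\Lambda^{-1}-\lambda^{-1})<0$ at $0$ and is positive at $1$. At its zero, $G^{-1}(\nu-\operatorname{cs})$ is the second derivative of a periodic function.

We compute $\nu$ by quadrature on a grid. We compute $\kappa$ by applying Lemma 1 to $\operatorname{cs}(Q\,\cdot)$ with $Q$ polynomially large. ∎

We now define the games. Fix a rational number $\pi_0\in(0,c_02^{-\alpha}]$.

**Definition 6 (game).** A game of size $m$ with $n\le m$ inputs has variables $w_1,\dots,w_m\in\{\pm1\}$ and $m$ clauses. Some indices greater than $n$ are called *coins*, and the other indices in $\{1,\dots,m\}$ are *moves*. Put $w_0=1$. A *clause* is a triple of literals $\pm w_i$, $0\le i\le m$. It holds if its three literals are not all equal.

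A vector $w$ is *accepted for* $z\in\{\pm1\}^n$ if $w_i=z_i$ for $1\le i\le n$ and all clauses hold.

- The input $z$ is *winning* if each move can be prescribed as a function of the earlier variables so that $w$ is accepted for $z$ whatever the coins are.
- The input $z$ is *losing* if the probability of acceptance is at most $\frac12$ for every random $w$ such that
$$
\pi_0\le P(w_i=1\mid w_1,\dots,w_{i-1})\le1-\pi_0\quad\text{for all coins }i.\tag{3.1}
$$

**Lemma 7.** *Let $L\in\mathrm{PSPACE}$. In time polynomial in $n$ one can construct a game with $n$ inputs in which every $z\in L$ is winning and every $z\notin L$ is losing.*

**Proof.** We use the protocol of [23, 24] in the following form. There are polynomials $R(n)$ and $d(n)$ such that, over any finite field $\mathbb F$, the protocol has $R(n)$ rounds. In round $j$ the prover sends a polynomial $p_j$ of degree at most $d(n)$ and receives a challenge $\rho_j\in\mathbb F$. The verifier decides from $z$ and the transcript in time polynomial in $n$ and $\log|\mathbb F|$. There are polynomials $p_j^*$ of degree at most $d(n)$, determined by $z,\rho_1,\dots,\rho_{j-1}$, with two properties.

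- If $z\in L$ and $p_j=p_j^*$ for all $j$, the verifier accepts.
- If $z\notin L$ and the verifier accepts, then for some $j$ we have $p_j\ne p_j^*$ and $p_j(\rho_j)=p_j^*(\rho_j)$.

Take $|\mathbb F|=2^s$, where $s=O(\log n)$ satisfies $R(n)d(n)(1-\pi_0)^s\le\frac12$. List the bits of $z$, and then the bits of the transcript in chronological order. The bits of the challenges are the coins. Under (3.1), each value of a challenge has conditional probability at most $(1-\pi_0)^s$. A union bound over rounds and roots shows that $z\notin L$ is accepted with probability at most $\frac12$.

Write the verifier as a Boolean circuit, and append one move for each gate. Correct evaluation and acceptance are expressed by disjunctions $l_1\vee l_2\vee l_3$, with $+1$ meaning true. Such a disjunction is true exactly when one further move $v$ can be chosen so that the clauses $(l_1,l_2,v)$ and $(-v,l_3,-w_0)$ hold. Finally, pad the game so that it has as many clauses as variables. ∎

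Fix a game of size $m$ and an integer $N\ge8m$. Let $\vartheta$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\vartheta$ and $\vartheta'$ efficiently computable. For $[a,a']\subset[0,1]$, let $\chi_{[a,a']}$ be the $1$-periodic extension of $\vartheta(N(x-a))\vartheta(N(a'-x))$. Put
$$q=\chi_{[0,1/2]}-\chi_{[1/2,1]}.$$
This is a smoothing of the $1$-periodic square wave $\operatorname{sq}$, which equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$.

For $0\le i\le m$ let
$$I_i=[iN,\ iN+N^{-4}]\subset[0,N^2],\qquad \beta_i(t)=N^4\vartheta'\big(N^4(t-iN)\big).$$
Thus $\beta_i$ is a probability density supported in $I_i$. Put $\psi_0=1$, $\psi_i=q$ for a coin, and $\psi_i(x)=\nu^{-1}\operatorname{cs}(N^3x)$ for a move. The $i$-th variable is read from a path by
$$W_i(Y)=\int\beta_i(t)\psi_i(Y_t)\,dt .$$
Then $W_0=1$, $|W_i|\le1/\nu$, and $W_i$ is $CN^3$-Lipschitz in the supremum norm.

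**Lemma 8 (writing).** *Let $W=W(Y)$. All random variables below are functions of $Y|_{[0,N^2]}$.*

*(i) For every $P\in\mathcal P$ there are random signs $w_i$ satisfying (3.1), and variables $W_i'$ with $w_iW_i'\in[0,1]$, such that $E^P|W_i-W_i'|\le C/N$.*

*(ii) If $z$ is winning, there are $P\in\mathcal P$ and a random vector $w$, always accepted for $z$, such that $E^P|W_i-w_i|\le C/N$.*

**Proof.** (i) Let $i$ be a move. Apply Itô's formula to $\beta_i(t)p(N^3Y_t)$, which vanishes at both ends of $I_i$. It gives
$$
\begin{aligned}
\mathcal R_i&:=\int\beta_i\,\tfrac{a_t}2\,p''(N^3Y_t)\,dt\\
&=-\frac1{\varsigma^2N^6}\int\beta_i'\,p(N^3Y_t)\,dt-\frac1{\varsigma N^3}\int\beta_i\,p'(N^3Y_t)\,dB_t .
\end{aligned}
$$
Since $\|\beta_i'\|_{L^1}\le CN^4$ and $\|\beta_i\|_{L^2}\le CN^2$, we have $E^P|\mathcal R_i|\le C/N$. By Lemma 5(ii),
$$
\nu W_i=\nu-\int\beta_i\,G\big(p''(N^3Y_t)\big)\,dt\le\nu-\mathcal R_i.\tag{3.2}
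$$
Using $p(\cdot+\frac12)$ in place of $p$ gives the corresponding bound for $-W_i$. So we let $w_i$ be the sign of $W_i$, with $w_i=1$ if $W_i=0$, and let $W_i'$ be the truncation of $W_i$ to $[-1,1]$.

For a coin, take $w_i=\operatorname{sq}(Y_{iN})$ and $W_i'=q(Y_{iN})$. The function $q$ is $CN$-Lipschitz, and $E^P|Y_t-Y_{iN}|\le CN^{-2}$ on $I_i$. This gives the error bound. The earlier signs are known at time $iN-1$, so conditioning and Lemma 4 give (3.1).

(ii) Define the coins in the same way, and prescribe the moves by the winning strategy. Use $a_t=\Lambda$ outside the intervals of the moves. On the interval of a move with $w_i=1$, use $a_t=\Lambda$ where $p''(N^3Y_t)\ge0$ and $a_t=\lambda$ elsewhere. If $w_i=-1$, do the same with $p(\cdot+\frac12)$.

Each of these laws is obtained by a time change of Brownian motion, measurably in the starting point, so they can be pasted. Equality then holds in (3.2) or in its shifted version. This proves the claim for the moves.

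For a coin, $Y_{iN}$ modulo $1$ has density at most $C$, because the last unit increment is an independent Gaussian variable. Hence $q(Y_{iN})\ne w_i$ with probability at most $C/N$. ∎

We turn to the test of the clauses. If clause $e$ has literals $\epsilon_rw_{i_r}$, $r=0,1,2$, put
$$Z_e(W)=\sum_{r=0}^2\epsilon_rW_{i_r}\exp(2\pi\mathrm i r/3).$$
For a vector of signs, $|Z_e|=2$ if the clause holds and $Z_e=0$ otherwise. By convexity, $|Z_e|\le2$ whenever the three literals lie in $[-1,1]$. If they all lie in $[0,1]$, or all in $[-1,0]$, inspection of the vertices gives $|Z_e|\le1$.

With $\chi_e=\chi_{[(e-1)/m,\,e/m]}$, define
$$
\Phi(W,x)=\sum_{e=1}^m\chi_e(x)\operatorname{Re}\big(Z_e(W)\exp(2\pi\mathrm iN^3x)\big)=:\sum_{i=0}^mW_i\,\phi_i(x).
$$
At each $x$ at most one $\chi_e(x)$ is nonzero. Hence $|\phi_i|\le3$. The functions $\phi_i$ are $CN^3$-Lipschitz, and so is $\Phi(W,\cdot)$ when $\max_i|W_i|\le1/\nu$.

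Fix a rational $c_1>0$ with $8c_1\le\kappa c_02^{-\alpha}$, and put $\gamma=c_1m^{-\alpha}$.

**Lemma 9 (checking).** *Let $w$ be a deterministic vector of signs.*

*(i) If all clauses hold for $w$, then $\widehat E\,\Phi(w,Y_1)\ge2\kappa-Cm/N$.*

*(ii) If $W$ is deterministic and $w_iW_i\in[0,1]$ for all $i$, then*
$$\widehat E\,\Phi(W,Y_1)\le2\kappa-8\gamma\,\mathbf 1_{\{w\text{ violates a clause}\}}+Cm/N .$$

**Proof.** Let $s=N^{-4}$. In $\widehat E\,\Phi(W,x+\varsigma B_s)$, replace each $\chi_e(x+\varsigma B_s)$ by $\chi_e(x)$. The error is at most $CmN\sqrt s=Cm/N$.

At most one term remains. By homogeneity and scaling, its G-expectation is $\chi_e(x)|Z_e(W)|$ times a value of $S_{\varsigma^2N^2}\operatorname{cs}$. Lemma 5(i) and the semigroup property yield
$$
\Big|\widehat E\,\Phi(W,Y_1)-\kappa\,\widehat E\sum_e\chi_e(Y_{1-s})|Z_e(W)|\Big|\le Cm/N .
$$

For (i), use a constant volatility. Then $Y_{1-s}$ modulo $1$ has bounded density, and $\sum_e\chi_e=1$ outside a set of measure $2m/N$.

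For (ii), the sum is always at most $2$. If clause $e$ is violated, the sum is at most $1$ on the arc where $\chi_e=1$. This arc has length at least $1/(2m)$, and Lemma 4 applies. ∎

## 4. Approximation and complexity of the optimal cost

We keep the notation of Section 3. The writing takes place just after time $0$, and the checking just before time $1$. Both occur on scales so small that the coefficients of (1.1) are almost constant. Put
$$\delta=N^{-16},\qquad\Delta=N^{-10},\qquad\theta=N^{-40(k+1)},$$
and associate with the game the function
$$
\begin{aligned}
g(t,x,y)={}&\delta^{-2}\sum_{i=1}^n\beta_i\Big(\frac t{\delta^2}\Big)\psi_i\Big(\frac x\delta\Big)q\Big(\frac y\delta\Big)\\
&+\delta^{-2}\sum_{i=0}^m\beta_i\Big(\frac{t-1}{\delta^2}\Big)\psi_i\Big(\frac y\delta\Big)\phi_i\Big(\frac x\Delta\Big).
\end{aligned}\tag{4.1}
$$
It is smooth and $1$-periodic in $x$ and $y$. Its terms have disjoint supports in time, and $\|g\|_{C^k}\le CN^{36(k+1)}$. Moreover $|\xi_g|\le Cm$, and $\xi_g$ is $CN^{20}$-Lipschitz in the supremum norm.

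From now on we take
$$N=N_0\,m^{\alpha+2}.$$
The integer $N_0$ depends only on $\lambda,\Lambda,K,k$. It is chosen so large that $\|\theta g\|_{C^k}\le1$, also after multiplication by the fixed cutoffs used below, and that each of the finitely many errors $Cm/N$ or $Cm^2/N$ below is at most $\gamma/4$. Note that $1/(\theta\gamma)$ is polynomial in $m$.

**Definition 10.** A history $\eta$ *encodes* $z\in\{\pm1\}^n$ if $|\eta(r)-\eta(r')|\le N|r-r'|^{1/4}$ for all $r,r'$, and
$$q\big(\eta(\delta^2t-1)/\delta\big)=z_i\qquad\text{for } t\in I_i,\ 1\le i\le n.$$

**Proposition 11 (simulation).** *Assume (A₁) and $\lambda<\Lambda$. Put $F(\eta)=\theta^{-1}V_{\theta g}(\eta)-n-2\kappa$. Then $|F|\le Cm$ everywhere, and*

- *$|F(\eta)|\le Cm/N$ if $\eta$ encodes a winning input;*
- *$F(\eta)\le-4\gamma+Cm/N$ if $\eta$ encodes a losing input.*

**Proof.** Write $X=X^0$ and $U(\eta)=\widehat E\,\xi_g(X)$. In Steps 1–3, $\eta$ encodes $z$.

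*Step 1: freezing the coefficients.* Let $[t_0,t_0+H]\subset[0,1]$. Doob's inequality, (A₁) and the Hölder bound on $\eta$ give, for every $P\in\mathcal P$,
$$
E^P\sup_{t\le H}\big|X_{t_0+t}-X_{t_0}-\sigma(X_{t_0},\eta(t_0-1))(B_{t_0+t}-B_{t_0})\big|\le CNH^{3/4}.\tag{4.2}
$$
Put $t_*=1-\Delta^2$ and
$$
\begin{aligned}
Y_t&=\delta^{-1}\big(\eta(0)+\sigma(\eta(0),\eta(-1))B_{\delta^2t}\big),\\
Y'_t&=\Delta^{-1}\big(X_{t_*}+\sigma(X_{t_*},\eta(t_*-1))(B_{t_*+\Delta^2t}-B_{t_*})\big).
\end{aligned}
$$

The second sum in (4.1) is supported in $1\le t\le1+N^{-30}$. Replacing $\phi_i(X_t/\Delta)$ there by $\phi_i(X_1/\Delta)$ has mean error at most $CmN^{13}N^{-15}$. After this replacement, $\xi_g(X)$ becomes
$$\sum_{i=1}^nz_i\widetilde W_i+\Phi(\widetilde W,X_1/\Delta),\qquad \widetilde W=W(X_{\delta^2\cdot}/\delta).$$

By (4.2) with $t_0=0$ and $H=N^{-30}$, we have $E^P|\widetilde W_i-W_i(Y)|\le CN^{-5/2}$. By (4.2) with $t_0=t_*$ and $H=N^{-20}$, we have $E^P|X_1/\Delta-Y_1'|\le CN^{-4}$. Therefore, with $W=W(Y)$,
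$$
E^P\Big|\xi_g(X)-\sum_{i=1}^nz_iW_i-\Phi(W,Y_1')\Big|\le Cm/N .\tag{4.3}
$$
By scaling, Lemma 8 applies to $Y$, and the variables it provides are $\mathcal F_{t_*}$-measurable. Conditionally on $\mathcal F_{t_*}$, Lemma 9 applies to $Y'$.

*Step 2: upper bounds.* Fix $P$, and replace $W$ in (4.3) by $W'$ from Lemma 8(i). The additional error is at most $Cm/N$. The sum $\sum_{i=1}^nz_iW_i'$ is at most $n$, and it is at most $n-1$ if $w_i\ne z_i$ for some $i\le n$. Since $8\gamma\le1$, Lemma 9(ii) gives
$$E^P\xi_g(X)\le n+2\kappa-8\gamma\,P(w\text{ is not accepted for }z)+Cm/N .$$
Thus $U\le n+2\kappa+Cm/N$ in every case. If $z$ is losing, then $U\le n+2\kappa-4\gamma+Cm/N$.

*Step 3: lower bound.* Let $z$ be winning. Use the rescaled law of Lemma 8(ii) up to time $N^{-30}$, and a constant volatility from then up to $t_*$. After $t_*$, use a law that is optimal within $1/N$ in Lemma 9(i). The expectation in that lemma is Lipschitz in $(y,\varsigma)$, uniformly over $\mathcal P$. So this last law can be chosen piecewise constant in $(w,y,\varsigma)$, and hence measurably. Pasting and (4.3) give $U\ge n+2\kappa-Cm/N$.

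*Step 4: the control.* Let $\eta$, $u$ and $P$ be arbitrary, and put $D^2=E^P\int_0^2u_t^2dt$. Gronwall's lemma gives $E^P\sup_t|X^u_t-X_t|^2\le CD^2$. Since $C\theta N^{20}D\le\frac14D^2+C^2\theta^2N^{40}$, we obtain
$$
E^P\Big[\theta\xi_g(X^u)+\tfrac12\int_0^2u_t^2dt\Big]\ge\theta E^P\xi_g(X)+\tfrac14D^2-C\theta/N .\tag{4.4}
$$
Comparing also with $u=0$, we get $\theta U-C\theta/N\le V_{\theta g}\le\theta U$. Together with $|U|\le Cm$ and Steps 2 and 3, this proves the proposition. ∎

We next give the upper bounds. They rest on standard discretization arguments.

**Proposition 12 (algorithms).** *Assume (A₁) and (A₂), with $b,\sigma,f$ efficiently computable.*

*(i) $\mathrm{VAL}(f)$ can be solved in polynomial space.*

*(ii) If $b,\sigma,f$ do not depend on the delayed state, it can be solved in polynomial time.*

*(iii) If $\lambda=\Lambda$, and either $c=0$ or $\sigma$ is constant, it can be solved in randomized polynomial time with success probability at least $2/3$.*

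**Proof.** Let $h=1/d$, where $d$ is a perfect square, and let $t_j=jh$. Put $x_j=\eta(t_j)$ for $-d\le j\le0$, and
$$x_{j+1}=x_j+(b_j-c\,u_j)h+\sigma_j(B_{t_{j+1}}-B_{t_j}).$$
Here $u_j$ is $\mathcal F_{t_j}$-measurable, and $b_j,\sigma_j,f_j$ are the data evaluated at time $t_j$ and states $(x_j,x_{j-d})$. Let
$$V^h=\inf\widehat E\Big[h\sum_{j=0}^{2d-1}\big(f_j+\tfrac12u_j^2\big)\Big].$$

In both problems, comparison with the zero control lets us assume $\widehat E\int u^2\le8$. A discrete control defines a step control. Conversely, given a continuous-time control, let $u_j$ be its average over $[t_{j-1},t_j]$, with $u_0=0$. This does not increase $\int u^2$. At grid points it changes the primitive of $u$ by at most $(h\int u^2)^{1/2}$. Since $\eta$ is $2M^2$-Lipschitz, Gronwall's lemma gives in both directions
$$\max_j\sup_{t_j\le t\le t_{j+1}}E^P|X_t^u-x_j|^2\le C(h+M^4h^2).$$
Thus $|V_f-V^h|\le1/(2M)$ for some polynomially large $d$.

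Define $v_{2d}=0$ and
$$
v_j(x_{\le j})=hf_j+\inf_{u\in\mathbb R}\Big\{\tfrac h2u^2+\widehat E\,v_{j+1}\big(x_{\le j},\,x_j+(b_j-cu)h+\sigma_jB_h\big)\Big\}.
$$
By induction these functions are bounded and Lipschitz. Nearly optimal controls and laws can therefore be chosen piecewise constant. Conditioning and pasting then identify $v_j$ with the value of the discrete problem started at step $j$. Using the same control from two starting points shows that $v_j$ is $C$-Lipschitz in the maximum norm, uniformly in $j$ and $h$. In particular, the infimum can be restricted to $|u|\le C$.

To evaluate $v_j$, let $u$ run over a grid, apply Lemma 1, and round all new coordinates and values to a fixed lattice. With polynomially fine grids this adds an error of at most $h/(4M)$, and it makes polynomially many calls to $v_{j+1}$. Errors inherited from $v_{j+1}$ are not amplified. All coordinates stay polynomially bounded, and the recursion has depth $2d$. Depth-first evaluation proves (i).

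In case (ii), $v_j$ depends only on $x_j$. It can be tabulated on polynomially many lattice points.

In case (iii), $\mathcal P$ has one element. If $c=0$, then $V_f=E\,\xi_f(X^0)$. If $c\ne0$ and $\sigma$ is constant, we use the formula of Boué and Dupuis [5]. For a standard Brownian motion $\widetilde B$ and a bounded Borel functional $\Xi$, it states that
$$-\log Ee^{-\Xi(\widetilde B)}=\inf_vE\Big[\Xi\Big(\widetilde B+\int_0^\cdot v\Big)+\tfrac12\int_0^2 v^2\Big],$$
where $v$ ranges over square-integrable progressive processes. It gives
$$V_f=-\varrho\log Ee^{-\xi_f(X^0)/\varrho},\qquad\varrho=\Lambda\sigma^2/c^2.$$
Since $|\xi_f|\le2$, in both cases $O(M^2)$ samples of the Euler scheme suffice, with the Gaussian increments generated to polynomial accuracy. ∎

To use the same cost again in Section 5, we choose a language that is also hard on average. The following is the standard multilinear extension argument; see [2].

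**Lemma 13.** *There is a PSPACE-complete language $L$ with the following property. If, for all large $n$, circuits of polynomial size decide $L$ on all but a fraction $n^{-3}$ of the words of length $n$, then $\mathrm{PSPACE}\subset\mathrm{P/poly}$.*

**Proof.** Take a PSPACE-complete language. Let $P_r$ be the multilinear extension of its indicator on $\{0,1\}^r$, over the field $\mathbb F$ with $2^s$ elements, where $s=\lceil\log_2(r+2)\rceil$. Let $L$ consist of the pairs $(x,j)$, with $x\in\mathbb F^r$, such that bit $j$ of $P_r(x)$ is $1$. These are words of length $n=rs+\lceil\log_2s\rceil$. The language $L$ belongs to PSPACE, and the original language reduces to it.

A circuit as in the statement computes $P_r$ outside a fraction $2sn^{-3}$ of $\mathbb F^r$. For fixed $x$ and uniform $y$, each point $x+ty$ with $t\ne0$ is uniform. Interpolation at $r+1$ such points recovers $P_r(x)$ with probability at least $2/3$ for large $r$. Repeating, taking a majority and fixing the random bits gives an exact circuit of polynomial size. ∎

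We can now prove the main result.

**Theorem 14.** *Let $0<\lambda<\Lambda$ be rational, and let $K,k\ge1$. There is an efficiently computable $C^\infty$ function $f$ with $\|f\|_{C^k}\le1$ such that $\mathrm{VAL}(f)$ is PSPACE-hard for every $b,\sigma,c$ satisfying (A₁). If $b$ and $\sigma$ are efficiently computable, then $\mathrm{VAL}(f)$ is PSPACE-complete.*

**Proof.** Take $L$ from Lemma 13. Let $g_n$ and $\theta_n$ be associated with its game with $n$ inputs, given by Lemma 7. Put
$$f(t,x,y)=\sum_{n\ge1}\vartheta\big(n+1-|x-4n^2|\big)\,\theta_n\,g_n(t,x,y).$$
The supports of the terms are disjoint and locally finite. Hence $f$ is smooth and $\|f\|_{C^k}\le1$. It is efficiently computable by Lemmas 5 and 7.

Fix $n$, drop it from the subscripts, and suppose that $\eta(0)=4n^2$. We have $\xi_f(X^u)=\theta\xi_g(X^u)$ unless $\sup_{0\le t\le2}|X^u_t-4n^2|>n$. The difference is always at most $4$. The exponential martingale inequality for $X^0$ and Chebyshev's inequality for $X^u-X^0$ give
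$$E^P|\xi_f(X^u)-\theta\xi_g(X^u)|\le Ce^{-n^2/C}+CD^2/n^2,$$
with $D$ as in (4.4).

For large $n$, the first term is at most $\theta/N$, because $N$ is polynomial in $n$. The second term is absorbed by the term $\frac14D^2$ in (4.4). Hence $|V_f(\eta)-\theta U(\eta)|\le C\theta/N$. By Steps 2 and 3 of Proposition 11, if $n$ is large, $\eta(0)=4n^2$ and $\eta$ encodes $z$, then
$$
\theta^{-1}V_f(\eta)-n-2\kappa\ \begin{cases}\ge-\gamma,&z\in L,\\ \le-3\gamma,&z\notin L.\end{cases}\tag{4.5}
$$

Given $z$, put $\eta(-1)=\eta(0)=4n^2$. On $\delta^2I_i-1$, for $1\le i\le n$, put $\eta=4n^2+z_i\delta/4$. Interpolate linearly elsewhere. Then
$$|\eta(r)-\eta(r')|\le\min(\delta,|r-r'|/\delta)\le|r-r'|^{1/4},$$
so $\eta$ encodes $z$. Its breakpoints are multiples of $N^{-36}$.

Choose a polynomially large multiple $M$ of $N^{36}$ that exceeds both $4n^2+1$ and $2/(\theta\gamma)$. A solution of the instance $(M,\eta)$, together with a value of $\kappa$ within $\gamma/8$, determines the left side of (4.5) within $3\gamma/4$. Comparison with $-2\gamma$ decides whether $z\in L$. The finitely many short words are handled by a table. Completeness follows from Proposition 12(i). ∎

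**Remark 15.** The initial states $4n^2$ serve only to place all the games in one cost. If $q(y/\delta)$ in the $i$-th term of the first sum of (4.1) is replaced by the constant $z_i$, the proof of Proposition 11 applies with $\eta=0$. So when the cost is part of the input, hardness holds for periodic costs and zero history.

## 5. Application to numerical methods for the economic model

In (1.1) one may read $X$ as capital, $b$ as production with a lag, and $cu$ as consumption. Regression methods, such as the one used in [15], approximate the value function in mean over sampled paths. We show that this weaker requirement does not remove the obstruction.

Throughout this section, (A₁) holds and $\lambda<\Lambda$. The results concern the worst case over costs, and their exponents are not optimized. They do not assert that the particular linear-quadratic example of [15] is hard.

Let $\mu_x$ be the law of the history for which $r\mapsto\eta(-r)-x$ is a standard Brownian motion. For a given game, put
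$$z_i(\eta)=\operatorname{sq}\big(\eta(\delta^2iN-1)/\delta\big),\qquad1\le i\le n.$$
Call $\eta$ *regular* if it encodes $z(\eta)$ and its $\frac14$-Hölder constant is at most $N-1$.

**Lemma 16.** *Under $\mu_x$, each value of $z(\eta)$ has probability between $2^{-n-1}$ and $2^{-n+1}$. The history is regular with probability at least $1-Cm/N$.*

**Proof.** Going backwards from time $0$, the increments of $\eta/\delta$ between the sampling times are independent Gaussian variables of variance at least $N$. Modulo $1$, their densities differ from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2Nj^2}\le e^{-N}$. This proves the first claim.

Each sampled value of $\eta/\delta$ lies within $2/N$ of $\frac12\mathbb Z$ with probability at most $C/N$. On the corresponding interval, $\eta/\delta$ moves away from that value by more than $1/N$ with probability at most $N^{-2}$. Finally, the Hölder constant has finite mean. Markov's inequality and a union bound finish the proof. ∎

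### 5.1 Least-squares regression

The basis functions in the next theorem may be arbitrary functionals of the whole history. The last step of the proof is the usual orthogonality argument for fixed bases, as in Barron [4].

**Theorem 17.** *There are $a,\varepsilon_0>0$, depending only on $\lambda,\Lambda,K,k$, with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $\mathcal H$ be a linear subspace of $L^2(\mu_0)$. Suppose that $\operatorname{dist}(V_f,\mathcal H)\le\varepsilon$ for every smooth $f$ that is $1$-periodic in $x$ and $y$ and satisfies $\|f\|_{C^k}\le1$. Then*
$$\dim\mathcal H\ge\exp(\varepsilon^{-a}).$$

**Proof.** We may assume that $\mathcal H$ has finite dimension. Let $S\subset\{1,\dots,n\}$ be nonempty. The last paragraph of the proof of Lemma 7 gives a game without coins in which $z$ is winning if $\prod_{i\in S}z_i=1$ and losing otherwise. By padding, all these games have the same size $m=O(n)$. Let $F_S$ be the corresponding function in Proposition 11, and put $e_S(\eta)=\prod_{i\in S}z_i(\eta)$.

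On regular histories, $F_Se_S\ge-\gamma/4$ everywhere, and $F_Se_S\ge3\gamma$ where $e_S=-1$. Lemma 16 gives $\mu_0(e_S=-1)\ge\frac14$. Since $|F_S|\le Cm$,
$$\langle F_S,e_S\rangle\ge\tfrac34\gamma-\tfrac14\gamma-Cm^2/N\ge\tfrac14\gamma .$$

Let $\Pi$ be the orthogonal projection onto the span of $\mathcal H$ and the constants. If $\varepsilon\le\theta\gamma/8$, then $\|F_S-\Pi F_S\|\le\gamma/8$. Hence $\langle F_S,\Pi e_S\rangle\ge\gamma/8$, and so $\|\Pi e_S\|\ge\gamma/(Cm)$.

Lemma 16 gives $\|\sum_Sa_Se_S\|^2\le2\sum_Sa_S^2$ for all real $a_S$. By duality, $\sum_S\langle v,e_S\rangle^2\le2\|v\|^2$ for every $v\in L^2(\mu_0)$. Summing over an orthonormal basis of the range of $\Pi$, we find
$$(2^n-1)\frac{\gamma^2}{(Cm)^2}\le\sum_S\|\Pi e_S\|^2\le2(\dim\mathcal H+1).$$
There is a constant $A$ such that $\theta\gamma/8\ge n^{-A}$ for all large $n$. Take $n=\lfloor\varepsilon^{-1/A}\rfloor$ and $a=1/(2A)$. ∎

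By contrast, if $\lambda=\Lambda$ and $c=0$, the map $f\mapsto V_f$ is linear and bounded in the supremum norm. Interpolating $f$ on a grid then shows that dimension $O(\varepsilon^{-3})$ suffices.

### 5.2 Nonlinear approximation

A nonlinear method may adapt its features to the cost. To cover this, call a *history circuit* a Boolean circuit whose output encodes a dyadic number and each of whose input bits is a Borel function of a single value $\eta(r)$. This includes neural networks that read samples of the history and are evaluated in finite-precision arithmetic. No restriction is placed on the time needed to find the circuit.

**Theorem 18.** *Let $f$ be the cost constructed in Theorem 14. Suppose that, for all positive integers $x$ and $M$, there is a history circuit $\mathcal A$ of size polynomial in $x$ and $M$ such that*
$$\int|\mathcal A-V_f|\,d\mu_x\le1/M.$$
*Then $\mathrm{PSPACE}\subset\mathrm{P/poly}$.*

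**Proof.** Let $n$ be large, let $x=4n^2$, and use the parameters of the $n$-th game of Theorem 14. Put $\mathcal E=\{|\mathcal A-V_f|>\theta\gamma/2\}$. By Markov's inequality, a polynomially large $M$ ensures that $\mu_x(\mathcal E)\le n^{-6}/16$.

For $1\le i\le n$, let $h_i$ be the trapezoid that equals $\delta/2$ on $\delta^2I_i-1$ and vanishes at distance at least $\delta^2N/3$ from that interval. These functions have disjoint supports in $(-1,0)$. For $s\in\{\pm1\}^n$ put $h^s=\sum_{i:\,s_i=-1}h_i$. Then $\int|(h^s)'|^2\le3n/(2N)\le1$, and the $\frac14$-Hölder constant of $h^s$ is at most $1$.

We have $q(\cdot+\frac12)=-q$. Therefore, if $\eta$ is regular, $\eta+h^s$ encodes the word $(s_iz_i(\eta))_{i\le n}$.

The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for every $s$,
$$\mu_x(\eta+h^s\in\mathcal E)\le e^{1/2}\mu_x(\mathcal E)^{1/2}\le n^{-3}/2 .$$
Regular histories have probability at least $\frac12$. Hence there is a regular $\eta$ with $\eta(0)=x$ such that $\eta+h^s\in\mathcal E$ for at most a fraction $n^{-3}$ of the vectors $s$. Fix this $\eta$.

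Given a word $z$, put $s_i=z_i\,z_i(\eta)$ and evaluate $\mathcal A$ at $\eta+h^s$. Each value of this history depends on at most one bit of $z$. Every input of $\mathcal A$ is therefore a constant, a bit of $z$, or its negation. By (4.5), comparing the output with a fixed dyadic threshold decides $L$ on all but a fraction $n^{-3}$ of the words. The resulting circuit has polynomial size, and Lemma 13 applies. ∎

## References

[1] M. Avellaneda, A. Levy and A. Parás. Pricing and hedging derivative securities in markets with uncertain volatilities. *Appl. Math. Finance* 2, 1995.

[2] L. Babai, L. Fortnow, N. Nisan and A. Wigderson. BPP has subexponential time simulations unless EXPTIME has publishable proofs. *Comput. Complexity* 3, 1993.

[3] R. Balkin, H. D. Ceniceros and R. Hu. Stochastic delay differential games: financial modeling and machine learning algorithms. arXiv:2307.06450.

[4] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

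[5] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26, 1998.

[6] M. Braverman and K. Pasricha. The computational hardness of pricing compound options. *Proc. ITCS*, 2014.

[7] A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26, 1997.

[8] L. Denis, M. Hu and S. Peng. Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths. *Potential Anal.* 34, 2011.

[9] Y. Dodis, S. J. Ong, M. Prabhakaran and A. Sahai. On the (im)possibility of cryptography with imperfect randomness. *Proc. FOCS*, 2004.

[10] Y. Dolinsky. Numerical schemes for G-expectations. *Electron. J. Probab.* 17, 2012.

[11] C. Feng and H. Zhao. Ergodicity of sublinear Markovian semigroups. *SIAM J. Math. Anal.* 53, 2021.

[12] M. Fischer and M. Reiss. Discretisation of stochastic control problems for continuous time dynamics with delay. arXiv:math/0602385.

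[13] M. Hu, H. Li, F. Wang and G. Zheng. Invariant and ergodic nonlinear expectations for G-diffusion processes. *Electron. Commun. Probab.* 20, 2015.

[14] A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Comput. Complexity* 19, 2010.

[15] O. Kebiri and N. Elgroud. Relaxed optimal control problem for a finite horizon G-SDE with delay and its application in economics. arXiv:2303.17427.

[16] N. V. Krylov. On Shige Peng's central limit theorem. *Stochastic Process. Appl.* 130, 2020.

[17] N. V. Krylov and M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.* 44, 1980.

[18] M. Nutz and R. van Handel. Constructing sublinear expectations on path space. *Stochastic Process. Appl.* 123, 2013.

[19] C. H. Papadimitriou. Games against nature. *J. Comput. System Sci.* 31, 1985.

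[20] C. H. Papadimitriou and J. N. Tsitsiklis. Intractable problems in control theory. *SIAM J. Control Optim.* 24, 1986.

[21] S. Peng. Nonlinear expectations and stochastic calculus under uncertainty. arXiv:1002.4546.

[22] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.* 33, 1986.

[23] A. Shamir. IP = PSPACE. *J. ACM* 39, 1992.

[24] A. Shen. IP = PSPACE: simplified proof. *J. ACM* 39, 1992.

[25] T. J. Walsh, A. Nouri, L. Li and M. L. Littman. Learning and planning in environments with delayed feedback. *Auton. Agents Multi-Agent Syst.* 18, 2009.
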